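# Counting Changes by the Share of Contexts They Touch: When Contextual Bandits Can Reuse Old Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change in users' interests often leaves most contexts unaffected, yet switching-regret bounds charge it as a full restart. We weight each change by the probability of the contexts it affects, and write $P$ for the sum of these weights. The environment is oblivious, and regret is measured in expectation over $T$ rounds.

For $K$ arms, i.i.d. contexts and a finite reward class $\mathcal F$, we prove dynamic regret $\tilde O(\ln|\mathcal F|\sqrt{KT(1+\chi P)})$, where $\chi$ is the disagreement coefficient. The algorithm knows neither $P$ nor the context distribution. The bound is tight up to logarithms for worst-case classes, when $P\ge1$, $\chi$ is at least of order $\ln|\mathcal F|$, and the horizon is long. For every finite model that splits contexts into two groups, we show that the star number governs a transition from $\sqrt{PT}$ to $P^{1/3}T^{2/3}$. For $d$-dimensional linear rewards and arbitrary oblivious arm pools, we obtain $\tilde O(d\sqrt{(1+P)T})$ with an empirical version of $P$. This is optimal for large pools and long horizons. The algorithms are not computationally efficient.

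**KEYWORDS:** Non-stationary bandits; context-dependent changes; model reuse; regret analysis

## 1 INTRODUCTION

A recommender system serves many kinds of requests, and a shift in interest rarely reaches all of them. Wu et al. [22] built their DenBand algorithm on this observation. It retains old *bandit experts* and uses *bandit auditors* to decide where each expert is still *admissible*.

Their experiments favor reuse, but their regret bound does not explain why. Its leading term is of order $\Gamma\sqrt{S_{\max}}$ up to logarithms, where $\Gamma$ counts the changes and $S_{\max}$ is the length of the longest stationary period. This term is the same whether a change affects every request or one in a million. So is the optimal switching rate $\sqrt{\Gamma T}$ [4, 20].

We ask whether a change that touches a $\rho$ share of the contexts can be charged as $\rho$ of a change. That would replace $\Gamma$ by $P=\sum_t\rho_t$ and give regret $\sqrt{PT}$. In terms of $P$, the best earlier guarantee we know is $P^{1/3}T^{2/3}$, which follows from total-variation bounds [4].

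The difficulty is that the learner is not told which contexts are affected. Exploring every context often enough to catch small changes is too expensive. Moreover, the region exposed to small changes can depend on the current reward function, and noisy feedback may never identify that function.

We give three answers, all for oblivious environments.

1. **General classes.** With i.i.d. contexts and a finite class, the $\sqrt{PT}$ rate holds whenever the disagreement coefficient is bounded (Theorem 1). No detectability assumption or knowledge of the changes is needed. For worst-case classes in the regime of Theorem 3, the dependence on every parameter is tight up to logarithms.
2. **Linear rewards.** In the reward model of [22], the rate holds for arbitrary oblivious arm pools and tolerates approximately invariant arms. It has the optimal dependence on dimension for large pools (Theorem 2).
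3. **The limit of reuse.** For every finite two-group model with Bernoulli rewards, we determine the minimax regret up to $\ln|\mathcal F|$ and logarithms of $T$ (Theorem 4). Threshold groups allow $\sqrt{PT}$, whereas interval groups on a large domain force $P^{1/3}T^{2/3}$.

## 2 RELATED WORK

Most non-stationary bandit algorithms measure change globally. Wu et al. [21, 22] assume that changes are large enough to detect. Auer et al. [3], Chen et al. [4], and Wei and Luo [20] obtain optimal switching rates without knowing the number of changes. Hu et al. [12] obtain $T^{2/3}$ path-length rates for linear rewards with changing pools.

Two works are closer in motivation. Suk and Kpotufe [18] study Lipschitz rewards and count only significant shifts at observed contexts. Each such shift counts as one, so their measure and ours are incomparable. Lazzaretto et al. [15] use offline data to learn an invariant subspace, which reduces the dimension in the regret bound.

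Measuring drift by a disagreement probability goes back to Helmbold and Long [11]. They obtain a square-root rate for noiseless classification with full feedback, and Hanneke et al. [9] give adaptive and active versions. The disagreement coefficient [8] and star number [10] come from active learning. Foster et al. [6] use such quantities for gap-dependent regret in stationary contextual bandits.

Our algorithms draw on the following ideas:

- experts, auditors and admissibility [22];
- random exploration at many time scales [3, 4, 20];
- exploration inversely proportional to predicted gaps [2, 5];
- abstaining experts [7], halving [16] and exponential weights [19];
- the forest decomposition of Nagamochi and Ibaraki [17], which we combine with the determinant argument used in [1].

The new steps are to grade admissibility by how much change an expert can withstand, and to audit an unknown family of interleaved regions with a single exploration schedule.

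## 3 METHODOLOGY

This section defines the two settings, presents the algorithms, and states their guarantees. All proofs are in the Appendix.

### 3.1 Problem Setups

The horizon $T\ge2$ is known. In round $t$, the learner observes a context $x_t$ and chooses $a_t$ from a finite pool $\mathcal A_t$. It receives $r_t=\mu_t(a_t)+\eta_t(a_t)$, where $\mu_t(a)\in[-1,1]$. The pairs $(x_t,\eta_t)$ are independent across rounds and independent of the learner's random bits. The noise satisfies $\mathbb E[e^{\lambda\eta_t(a)}\mid x_t]\le e^{\lambda^2/2}$ for all $\lambda$ and $a$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu_t(a)-\mu_t(a_t)\Big).$$

We write $\ell=\lceil\log_2T\rceil$ and $L=\ell+2$. The notation $\tilde O$ hides powers of $\ln T$, and of $\ln d$ in the linear setting.

**General setting.** The pool is $[K]$, and contexts are i.i.d. from an unknown distribution $\mathcal D$. The learner knows a finite class $\mathcal F$ of at least two functions from contexts to $[-1,1]^K$. A sequence $f_1,\dots,f_T\in\mathcal F$ is fixed in advance. Put $\mathrm{dis}(g,h)=\mathcal D\{x:g(x)\ne h(x)\}$. The *fractional number of changes* is

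$$P=\sum_{t=2}^T\mathrm{dis}(f_{t-1},f_t).$$

The main case is $\mu_t=f_t(x_t)$. More generally, $\mu_t$ may be any function of $x_t$ fixed in advance, and we measure misspecification by $Z=\sum_t\mathbb E\|\mu_t-f_t(x_t)\|_\infty^2$.

The *disagreement coefficient* $\chi$ is the least number $\chi\ge1$ such that, for all $g\in\mathcal F$ and $\rho>0$,

$$\mathcal D\{x:\ h(x)\ne g(x)\text{ for some }h\in\mathcal F\text{ with }\mathrm{dis}(g,h)\le\rho\}\le\chi\rho. \tag{1}$$

A set of contexts is a *star* if there is a center $g\in\mathcal F$ such that, for each of its points, some $h\in\mathcal F$ differs from $g$ there and at no other point of the set. The *star number* $\mathfrak s$ is the largest size of a star. Every distribution satisfies $\chi\le4\mathfrak s$. This relation is known for classifiers [10], and we verify it for our setting in Section 5.3.

**Linear setting.** The pools $\mathcal A_t$ and parameters $\theta_t$ lie in the unit ball of $\mathbb R^d$ and are fixed arbitrarily in advance. The means are $\mu_t(a)=a^\top\theta_t$. Here $K\le\infty$ is a known bound on the pool sizes.

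For $\Delta\ge0$, let $\Gamma_\Delta(a)$ be the least number of jumps in a sequence $v_1,\dots,v_T$ with $|v_t-a^\top\theta_t|\le\Delta$ for all $t$. Define

$$P_\Delta=\frac1T\sum_{s=1}^T\max_{a\in\mathcal A_s}\Gamma_\Delta(a).$$

A change contributes to $P_0$ at most the share of pools containing an arm that it affects. In particular, $P_0\le\Gamma$. The tolerance $\Delta$ plays the role of $\Delta_L$ in [22].

### 3.2 A Layered Ensemble of Bandits

We begin with the general setting. Set

$$\beta=10\ln(2T|\mathcal F|),\qquad\kappa=K,\qquad B=640\beta,\qquad\omega=\kappa B.$$

**Bandit Expert.** An expert is a pair $(g,j)$, with $g\in\mathcal F$ and an integer level $j\ge0$. It predicts $g(x_t)$. At level $0$ it is always admissible. At level $j\ge1$ it is *admissible* in round $t$ if every $h\in\mathcal F$ with $h(x_t)\ne g(x_t)$ differs from $g$ at more than $2^j\beta$ of $x_1,\dots,x_t$. Thus only a widespread change can invalidate an admissible prediction at a high level.

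**Bandit Auditor.** An auditor handles a subsequence of rounds, which it numbers $i=1,2,\dots$. In each it receives a forecast $\hat\mu_i:\mathcal A_i\to[-1,1]$. The predicted gap of an arm is $\gamma_i(a)=\max_{a'}\hat\mu_i(a')-\hat\mu_i(a)$.

Let $\mathcal E=\{2,1,\frac12,\dots,2^{-\ell}\}$, a set of $L$ scales. For $\epsilon\in\mathcal E$, let $\pi_{i,\epsilon}$ be uniform on $\{a:\gamma_i(a)\le\epsilon\}$. Apart from its support, the only property of this distribution we use is

$$\max_{a:\gamma_i(a)\le\epsilon}(\hat\mu_i(a)-\mu_i(a))^2\le\kappa\,\mathbb E_{a\sim\pi_{i,\epsilon}}(\hat\mu_i(a)-\mu_i(a))^2. \tag{2}$$

A dyadic interval $I\subseteq[2^\ell]$ is *eligible* for $\epsilon$ if $\epsilon|I|\le\sqrt{\omega\max I}$. When it is created, the auditor independently *marks* each eligible pair $(I,\epsilon)$ with probability

$$\min\{1,\ \epsilon^{-1}\sqrt{\omega/\max I}\}.$$

**Arm Selection.** In its $i$-th round, the auditor draws $\epsilon$ uniformly from $\mathcal E$. If some marked pair $(I,\epsilon)$ has $i\in I$, it samples an arm from $\pi_{i,\epsilon}$. Otherwise it plays an arm with predicted gap zero.

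**Model Update.** For two predictors $g,h$ and a specified set of rounds, write

$$S(g,h)=\sum_t\big[(g_t(a_t)-r_t)^2-(h_t(a_t)-r_t)^2\big],\qquad E(g)=\sum_t(g_t(a_t)-\mu_t(a_t))^2.$$

For $g\in\mathcal F$, $g_t$ means $g(x_t)$. The learner observes $S$, while $E$ appears only in the analysis.

> **Algorithm 1: Layered Ensemble**
>
> Each level $j=0,\dots,\ell$ has survivors $V_j$, a committee $W_j$, and an auditor. Initially $V_j=W_j=\mathcal F$. In round $t$:
>
> 1. Find the highest level $j$ at which at least half of $W_j$ is admissible. This level *serves* the round.
> 2. Forecast each arm by the lower median of the admissible members of $W_j$. Let the level's auditor choose the arm.
> 3. Remove $g$ from $V_j$ if $S(g,h)>20\beta$ for some expert $(h,k)$ with $k\le\ell$ and some starting round $s$ in the level's current phase. The sum covers the rounds of $[s,t]$ served by level $j$ in which both $(g,j)$ and $(h,k)$ are admissible.
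> 4. If $|V_j|\le\frac67|W_j|$, end the level's *phase*. In that case, reset $V_j=\mathcal F$ if $V_j$ is empty, set $W_j=V_j$, and create a new auditor with fresh random bits.

A reset affects only one level. All other levels keep their models.

**Linear Experts.** With linear rewards, the level of a round can be computed from the pools alone. Maintain initially empty lists $U_1,\dots,U_T$ of arms, and put $G_i=T^{-1}I+\sum_{a\in U_i}aa^\top$. List $i$ *covers* an arm $a$ if $a^\top G_i^{-1}a\le1$.

In round $t$, find the first list $i_t$ that fails to cover some arm of $\mathcal A_t$, and append one such arm to it by a fixed rule. Assign the round to level $j\ge0$ if $2^j<i_t\le2^{j+1}$. If $i_t=1$, or no such list exists, play any arm.

Each insertion more than doubles $\det(TG_i)$, which starts at $1$ and never exceeds $(1+T^2)^d$. Hence every list has at most $d'=\lceil d\log_2(1+T^2)\rceil$ arms.

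A linear expert consists of an index $i\le T$ and a $d'\times T$ table $v$. The entries are multiples of $1/T$ in $[-1,1]$, and the rows have at most $d'$ jumps in total. Let $z_1,z_2,\dots$ be the arms currently in $U_i$. In round $t$ the expert predicts $a\mapsto a^\top\vartheta$, where a fixed rule selects

$$\vartheta\in\arg\min_{\|\vartheta\|\le1}\max_k|z_k^\top\vartheta-v_{k,t}|,$$

with $\vartheta=0$ for an empty list. The set $\mathcal H$ of these experts satisfies

$$(2T+1)^{d'}\le|\mathcal H|\le T(2T+1)^{d'}\big(1+d'T(2T+1)\big)^{d'}.$$

In this setting we take $\beta=10\ln(2T|\mathcal H|)$, so $10d'\le\beta=\tilde O(d)$. We also take $\kappa=\min\{K,d\}$, and define $B$ and $\omega$ as before. If $K>d$, let $\pi_{i,\epsilon}$ be a G-optimal design on $\{a:\gamma_i(a)\le\epsilon\}$. The Kiefer–Wolfowitz theorem [13] gives $\max_a(a^\top w)^2\le d\,\mathbb E_\pi(a^\top w)^2$ on this set for every $w$. Thus (2) holds for linear forecasts.

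> **Algorithm 2: Linear Layered Ensemble**
>
> Each level runs separately, in phases. A phase starts with a fresh auditor and uniform weights on $\mathcal H$. In each round of the level:
>
> 1. Let $\hat\mu_t$ be the weighted mean of the experts' predictions. Flip a fair coin.
> 2. On heads, *train*. Sample an arm from the law of the auditor's next action, averaged over a fresh draw of its marks. Multiply the weight of each $h$ by $\exp(-(h_t(a_t)-r_t)^2/4)$. The auditor's counter does not advance.
> 3. On tails, *audit*. Let the auditor choose the arm. End the phase if $S(\hat\mu,h)>300\beta$ for some $h\in\mathcal H$ on some suffix of the phase's audit rounds.

### 3.3 Regret Analysis

The first lemma relates observed losses to prediction errors.

**Lemma 1 (Comparison).** *Suppose two predictors take values in $[-1,1]$, and that their predictions and the inclusion of each round are decided before its reward is seen. With probability at least $1-2e^{-\beta}$, all partial sums satisfy*

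$$\tfrac12E(g)-\tfrac32E(h)-8\beta\le S(g,h)\le\tfrac32E(g)+8\beta.$$

Call an auditor's round $i$ *$\epsilon$-bad* if some arm has $\gamma_i(a)\le\epsilon$ and $|\hat\mu_i(a)-\mu_i(a)|>\epsilon/2$. Let $u_i$ be the largest such $\epsilon\in\mathcal E$, or $2^{-\ell}$ if there is none.

**Lemma 2 (Auditing).** *Fix a sequence of at most $T$ pools, means and forecasts satisfying (2). Fix a partition of its rounds into cells such that at most $L$ cells have rounds on both sides of any cut in time. Call $n$ quiet if every cell $C$ satisfies*

$$\sum_{i\in C\cap[n]}(\hat\mu_i(a_i)-\mu_i(a_i))^2\le B.$$

*The regret of any arm $a$ in round $i$ is at most $2(\gamma_i(a)+u_i)$. With probability at least $1-T^{-3}$, every quiet $n$ satisfies*

$$\sum_{i\le n}(\gamma_i(a_i)+u_i)\le O(L^4\sqrt\omega)\sum_C\sqrt{|C\cap[n]|}.$$

The auditor does not know the cells. Until one of them reveals a large error, it pays as though exploration had been tuned to each cell separately. The next lemma shows that few rounds reach the low levels.

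**Lemma 3 (Admissibility).** *In the general setting, let $j\ge1$, and let each $\nu_t$ be a distribution on $\mathcal F$ determined before $x_t$ is drawn. Then*

$$\mathbb E\sum_t\nu_t\{g:(g,j)\text{ is inadmissible in round }t\}=O(\chi2^j\beta L).$$

Level $j$ resets about $PT/(2^j\beta)$ times and serves about $\chi2^j\beta$ rounds. The product does not depend on $j$, which leads to our main result.

**Theorem 1 (General Classes).** *In the general setting, Algorithm 1 uses only $\mathcal F$ and $T$ and satisfies*

$$R(T)=\tilde O\Big(\ln|\mathcal F|\sqrt{KT(1+\chi P)}+\sqrt{KTZ\ln|\mathcal F|}\Big).$$

**Theorem 2 (Linear Rewards).** *In the linear setting, Algorithm 2 uses only $d,K,T$. Simultaneously for all $\Delta\ge0$, it satisfies*

$$R(T)=\tilde O\Big(\sqrt{d\min\{K,d\}}\,\big(\sqrt{T(1+P_\Delta)}+\Delta T\big)\Big).$$

*Conversely, let $P\ge0$ and $T\ge d^2(1+P)$. Every algorithm has regret $\Omega(d\sqrt{(1+P)T})$ on some instance with pools of size $2^d$ and $P_0\le P$.*

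Two cases show the gain when $\chi$ is bounded and changes have constant magnitude. We suppress the factors $K$ and $\ln|\mathcal F|$.

**Case 1: Local abrupt changes.** Suppose $T^{1/3}$ changes each touch a $T^{-1/3}$ share of contexts. Both the switching bound and the variation bound of [4] give $\tilde O(T^{2/3})$. Here $P=1$, so Theorem 1 gives the stationary rate $\tilde O(\sqrt T)$.

**Case 2: Continual drift.** Suppose a share $\rho\ge1/T$ changes in every round. Switching bounds are vacuous, and variation bounds give $\tilde O(\rho^{1/3})$ regret per round. Theorem 1 gives $\tilde O(\sqrt\rho)$.

Stationary regret grows with $\sqrt{\ln|\mathcal F|}$. The larger factor in Theorem 1 is nevertheless necessary.

**Theorem 3 (Tightness).** *Let $K\ge2$ and $b\ge1$ be integers. Let $\chi_0\ge b$, $P\ge1$ and $T\ge2^{14}Kb^4\chi_0^3P$. There are $\mathcal F$ and $\mathcal D$ with $\ln|\mathcal F|=O(b\ln T)$ and $\chi\le2\chi_0$ such that every algorithm has*

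$$R(T)=\Omega\big(b\sqrt{K\chi_0PT}\big)$$

*on some sequence with $Z=0$ and at most $P$ fractional changes.*

Finally, we identify the rate class by class within a natural family. Let $\mathcal S$ be a finite family of context sets that is closed under complements and contains both $\emptyset$ and a nonempty proper subset. Let $\mathcal Y\subset[0,1]$ be finite and contain $\frac14,\frac12,\frac34$. The *two-group model* $\mathcal F$ consists of all functions equal to one vector of $\mathcal Y^K$ on a set in $\mathcal S$, and to a second, possibly equal, vector on its complement.

**Theorem 4 (Two Rates).** *Consider any two-group model with star number $\mathfrak s$, Bernoulli rewards and $Z=0$. Let $K\ge2$ and $1\le P\le T/(256K)$. Define*

$$\Psi=\min\big\{\sqrt{K\mathfrak sPT},\ (KP)^{1/3}T^{2/3}\big\}.$$

*The minimax regret, over all context distributions and all sequences with at most $P$ fractional changes, is $\Omega(\Psi)$ and $\tilde O(\Psi\ln|\mathcal F|)$.*

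On $N$ ordered contexts, threshold groups have $\mathfrak s\le4$, while intervals and their complements have $\mathfrak s=N$. Both have $\ln|\mathcal F|=O(\ln N)$ for fixed $K$ and $\mathcal Y$. With $N=T$, their rates are respectively $\sqrt{PT}$ and $P^{1/3}T^{2/3}$, up to logarithms.

## 4 CONCLUSIONS & FUTURE WORK

Under bounded disagreement, and for linear rewards, an oblivious change can be charged in proportion to the contexts it touches. Reusing old models can then improve the exponent of regret. The interval model shows that some structural condition is needed.

Both algorithms enumerate their experts, so efficient implementations remain open. We have not optimized logarithmic factors or treated environments that react to the learner. Beyond two-group models, a small star number is sufficient, but we do not claim it is necessary. A full classification should distinguish changes that are visible on the currently best arm from those that are not.

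## 5 APPENDIX

### 5.1 Proof of Lemma 1

On included rounds put $w_t=2(g_t(a_t)-h_t(a_t))$, and put $w_t=0$ elsewhere. Then

$$S(g,h)=E(g)-E(h)-\sum_t\eta_t(a_t)w_t,\qquad\sum_tw_t^2\le8(E(g)+E(h)).$$

For either sign, $\exp(\pm\frac18\sum\eta_t(a_t)w_t-\frac1{128}\sum w_t^2)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-2e^{-\beta}$, all partial sums satisfy

$$\Big|\sum_t\eta_t(a_t)w_t\Big|\le\tfrac12(E(g)+E(h))+8\beta.$$

Substitution gives both inequalities. ∎

### 5.2 Proof of Lemma 2

**Regret in one round.** If $u_i=2$, the claim is immediate. Otherwise, for an arm $a$, take the least $\epsilon\in\mathcal E$ with $\epsilon\ge\gamma_i(a)$ and $\epsilon>u_i$. The round is not $\epsilon$-bad, and $\epsilon\le2\max\{\gamma_i(a),u_i\}$. Hence

$$|\hat\mu_i(a)-\mu_i(a)|\le\gamma_i(a)+u_i.$$

Every arm therefore has mean at most $\max\hat\mu_i+u_i$, while $\mu_i(a)\ge\max\hat\mu_i-2\gamma_i(a)-u_i$. This proves the first claim.

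For the second claim, fix $n$ and let $\delta=(2T)^{-10}$.

**Cost of exploration.** We have

$$\sum_{i\le n}\gamma_i(a_i)\le\sum_{(I,\epsilon)\text{ marked}}\epsilon|I\cap[n]|.$$

The right side is a sum of independent variables with total mean at most $L^2\sum_{i\le n}\sqrt{\omega/i}\le2L^2\sqrt{\omega n}$.

Each variable is at most $\sqrt{2\omega n}$. When $\max I\le2n$, this follows from eligibility. When $\max I>2n$ and $I$ meets $[n]$, the interval starts at $1$. Eligibility then gives $\epsilon^2|I|\le\omega$, so $\epsilon n\le\sqrt{\omega n}$. A Chernoff bound now shows that the sum is $O(L^2\sqrt{\omega n})$ with probability at least $1-\delta$.

**Witness intervals.** Fix $\epsilon$ and put

$$q=\epsilon^{-1}\sqrt{\omega/(2n)},\qquad b=\lceil8L\omega/\epsilon^2\rceil.$$

Then $b\ge2$ and $\epsilon^2b\le9L\omega$. If $q\ge1$, then $\epsilon$ times the number of $\epsilon$-bad rounds in $[n]$ is at most $\epsilon n\le\sqrt{\omega n}$. So assume $q<1$.

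Let $C'$ be the set of $\epsilon$-bad rounds in $C\cap[n]$. A dyadic interval is a *witness* for $C$ if it contains at least $b$ rounds of $C'$ and both of its halves meet $C'$. If $w(I)$ counts the witnesses for $C$ contained in $I$, then

$$|C'\cap I|\le b(1+w(I)).$$

This follows by induction on $|I|$. It is trivial if $|C'\cap I|<b$, and it is inherited from one half if the other misses $C'$. Otherwise $I$ is itself a witness, and we add the bounds for its halves. Writing $w_C$ for the total number of witnesses for $C$, we get

$$|C'|\le\min\{|C'|,b\}+bw_C. \tag{3}$$

**Counting witnesses.** The right half of a witness meets $[n]$, so $\max I\le2n$. Suppose it is the $k$-th dyadic interval of length $m$ and is ineligible. Then $km\le2n$ and $\omega k<\epsilon^2m$, which together give $k<1/q$. There are thus at most $L/q$ ineligible witnesses.

Eligible witnesses are marked independently, each with probability at least $q$. If there are at least $\ln(1/\delta)/q$ of them, one is marked with probability at least $1-\delta$.

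Condition on the marks, and choose such a witness and a cell for it. By (2), each of that cell's bad rounds in the witness has expected squared error at least $\epsilon^2/(4\kappa L)$. These errors are independent, lie in $[0,4]$, and have total mean at least $2B$. Their sum exceeds $B$ with probability at least $1-e^{-B/16}\ge1-\delta$, and in that event $n$ is not quiet.

Outside an event of probability $2\delta$, a quiet $n$ therefore has $O(L/q)$ witness intervals. Each is a witness for at most $L$ cells, because those cells straddle its midpoint. By (3),

$$\epsilon\sum_C|C'|\le\sum_C\sqrt{\epsilon^2b|C'|}+O(L^2\epsilon b/q)\le3\sqrt{L\omega}\sum_C\sqrt{|C'|}+O(L^3\sqrt{\omega n}).$$

Now use $u_i\le2^{-\ell}+\sum_\epsilon\epsilon\mathbf1\{i\text{ is }\epsilon\text{-bad}\}$ and $\sqrt n\le\sum_C\sqrt{|C\cap[n]|}$. Summing over scales gives the stated bound. Over all $n$ and $\epsilon$, the failure probability is at most $T(1+2L)\delta\le T^{-3}$. ∎

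### 5.3 Proof of Lemma 3 and of $\chi\le4\mathfrak s$

A binomial variable $X$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, so $\Pr(X<\mathbb EX/2-\beta)\le e^{-\beta}$. Fix $t\ge2$. With probability at least $1-1/T$, every pair $g,h$ therefore differs at no fewer than $(t-1)\mathrm{dis}(g,h)/2-\beta$ of $x_1,\dots,x_{t-1}$.

On this event, inadmissibility of $(g,j)$ requires an $h$ with $h(x_t)\ne g(x_t)$ and $\mathrm{dis}(g,h)\le2^{j+2}\beta/(t-1)$. The context $x_t$ is independent of the past. By (1), inadmissibility has conditional probability at most $\chi2^{j+2}\beta/(t-1)$. Averaging over $\nu_t$ and summing over $t$ proves the lemma.

For the star bound, fix $g$ and $\rho$, and let $p$ be the left side of (1). Draw $n=\lfloor1/(2\rho)\rfloor+1$ independent contexts. Call one of them isolated if some $h$ differs from $g$ there and at none of the others. Each is isolated with probability at least $p(1-(n-1)\rho)\ge p/2$. The isolated contexts form a star, so $np/2\le\mathfrak s$. Hence $p\le4\mathfrak s\rho$. ∎

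### 5.4 Proof of Theorem 1

Apply Lemma 1 to every pair of experts and every starting round, including rounds as in Step 3 of Algorithm 1. All its conclusions hold together with probability at least $1-1/T$. We work on this event.

**Segments.** Define

$$\lambda_t=\#\{s\le T:f_t(x_s)\ne f_{t-1}(x_s)\},\qquad\Lambda=\sum_{t\ge2}\lambda_t,\qquad\zeta_t=\|\mu_t-f_t(x_t)\|_\infty.$$

Then $\mathbb E\Lambda=PT$. For each $j$, split $[T]$ greedily into maximal *$j$-segments* $[s,e]$ satisfying

$$\sum_{t=s+1}^e\lambda_t\le2^j\beta,\qquad\sum_{t=s}^e\zeta_t^2\le\beta.$$

A single round always qualifies. Extending any nonfinal segment by one round violates a constraint, so the number of segments satisfies

$$M_j\le1+\frac{\Lambda}{2^j\beta}+\frac2\beta\sum_t\zeta_t^2. \tag{4}$$

Call $(f_s,j)$ the segment's *reference expert*. Summing over the rounds of the segment in which it is admissible, we have

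$$\sum_t\|f_s(x_t)-\mu_t\|_\infty^2\le5\beta. \tag{5}$$

Indeed, $f_s$ and $f_t$ differ at no more than $2^j\beta$ of the contexts. For $j\ge1$, admissibility thus forces $f_s(x_t)=f_t(x_t)$. For $j=0$, each round with $f_s(x_t)\ne f_t(x_t)$ is counted in $\sum_{t=s+1}^e\lambda_t$. There are at most $\beta$ such rounds, and each contributes at most $4$.

**Number of phases.** On rounds within its segment, a reference expert has $S\le7.5\beta+8\beta<20\beta$ against every challenger. Hence a stretch in which $V_j$ shrinks from $\mathcal F$ to the empty set must cross a $j$-segment boundary. Including the final unfinished stretch, there are at most $M_j$ stretches.

Each stretch contains at most $1+\ln|\mathcal F|/\ln(7/6)\le\beta$ phases. Level $j$ therefore has at most $\beta M_j$ phases.

**Cells.** The *layer* of round $t$ is the largest $k\le\ell$ whose current reference expert is admissible in that round. A cell consists of the rounds of layer $k$ within one $k$-segment. This partition depends only on the contexts and the environment. At most one cell per layer straddles any cut in time.

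Let $N_j$ count the rounds served by level $j$, and let $N_k^*$ count the rounds of layer $k$. We claim that

$$\mathbb EN_j=O(\chi2^j\beta L),\qquad\mathbb EN_k^*=O(\chi2^k\beta L). \tag{6}$$

At index $\ell$, both bounds follow from $T\le2^\ell$. If level $j<\ell$ serves a round, more than half of $W_{j+1}$ is inadmissible. Lemma 3, with $\nu_t$ uniform on that committee, gives the first bound.

If round $t$ has layer $k<\ell$, its reference expert $(f_s,k+1)$ is inadmissible. Let $h$ witness this. Since $h(x_t)\ne f_s(x_t)$, one of $h,f_s$ differs from $f_t$ at $x_t$. Each differs from $f_t$ at no more than $2^{k+2}\beta$ of $x_1,\dots,x_t$. Thus $(f_t,k+2)$ is inadmissible. Lemma 3, with $\nu_t$ concentrated on the deterministic function $f_t$, gives the second bound.

**Applying Lemma 2.** Give each potential phase its own independent random bits. Fix one phase, and condition on the contexts, the noise, and the bits of all other phases. Higher levels never use information from lower levels, and the committee is frozen during a phase. Therefore the phase's start, the rounds it would serve if it never ended, and its forecasts on those rounds are all fixed.

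Lemma 2 applies to this sequence, and the actual phase is a prefix of it. A union bound over at most $LT$ potential phases costs probability $LT^{-2}$. All failure events together contribute $O(1)$ to the regret.

**A phase is quiet before its last round.** Suppose the forecast has squared error $\hat E>B$ on the rounds that a phase has served so far in some cell. In each such round, at least a quarter of the committee is admissible and errs on the played arm by at least as much as the median.

For a member $g$, let $Y_g\in[0,1]$ be the fraction of $\hat E$ coming from rounds in which $g$ has this property. The committee average of $Y_g$ is at least $1/4$. So a fraction at least $(1/4-1/8)/(1-1/8)=1/7$ of the committee has $Y_g\ge1/8$.

Compare each such $g$ with the cell's reference expert $h$, from the first to the last of these rounds. The reference expert is admissible throughout its cell, so $E(g)>80\beta$. By (5), $E(h)\le5\beta$. Lemma 1 gives

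$$S(g,h)>40\beta-7.5\beta-8\beta>20\beta.$$

All these members have been removed by that time, so the phase ends. Consequently, for a phase of length $n$, the index $n-1$ is quiet.

**Summation.** The last round of a phase costs at most $2$. By Lemma 2, a nonempty phase thus has regret

$$O(L^4\sqrt{K\beta})\sum_C\sqrt{|C\cap\text{phase}|}.$$

The phases of level $j$ and the $k$-segments are two partitions of time into intervals. They have at most $\beta M_j+M_k$ nonempty intersections. The rounds of layer $k$ served by level $j$ number at most $\min\{N_j,N_k^*\}$. By Cauchy–Schwarz, the total regret is at most

$$O(L^4\sqrt{K\beta})\sum_{j,k}\Big(\sqrt{\beta M_jN_j}+\sqrt{M_kN_k^*}\Big).$$

Using (4), (6), and Cauchy–Schwarz for expectations,

$$\mathbb E\sqrt{M_jN_j}\le\sqrt T+\sqrt{\frac{\mathbb E\Lambda\cdot\mathbb EN_j}{2^j\beta}}+\sqrt{\frac{2TZ}\beta}=O\Big(\sqrt T+\sqrt{\chi PTL}+\sqrt{TZ/\beta}\Big).$$

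The same bound holds for $\mathbb E\sqrt{M_kN_k^*}$. Substitution proves the theorem. ∎

### 5.5 Proof of Theorem 2

At most $\min\{d',T\}$ rounds have $i_t=1$, and they cost at most $2\sqrt{d'T}$. If $i_t$ does not exist, an empty list covers the pool, so the round costs at most $2/\sqrt T$. It remains to bound each level.

We may assume $\Delta\le1$. Fix a nonempty level $j$. Its rounds are deterministic, and their number is $N_j\le\min\{T,2^jd'\}$.

**Segments.** Each round contributes at most one arm to the lists. Some $i\le2^j$ therefore has final contents satisfying

$$\sum_{z\in U_i}\Gamma_\Delta(z)\le TP_\Delta/2^j.$$

This list covers the pool in every round of level $j$. For each of its arms, take an optimal approximating sequence, clip it to $[-1,1]$, and round it to multiples of $1/T$. This adds no jumps and leaves error at most $\Delta+1/T$.

Split time greedily into segments with at most $d'$ internal jumps in total and length at most $\lceil\Delta^{-2}\rceil$. There is no length constraint when $\Delta=0$. The number of segments satisfies

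$$M_j\le1+\frac{TP_\Delta}{2^jd'}+T\Delta^2,\qquad\text{so}\qquad M_jN_j\le T(1+P_\Delta)+T^2\Delta^2. \tag{7}$$

On each segment, these sequences agree with the table of some expert $h^*\in\mathcal H$. Since $\theta_t$ is feasible in the expert's minimization, its parameter obeys $|z^\top(\vartheta-\theta_t)|\le2(\Delta+1/T)$ for every $z$ currently in $U_i$. Every covered arm then satisfies

$$(a^\top(\vartheta-\theta_t))^2\le\|\vartheta-\theta_t\|_{G_i}^2\le4/T+4d'(\Delta+1/T)^2.$$

Summing over the segment's level-$j$ rounds gives

$$\sum_t\|h_t^*-\mu_t\|_\infty^2\le24d'\le5\beta. \tag{8}$$

**Training error.** Condition on the history before a phase. Continue the phase without its stopping rule until the end of the segment in which it begins. Let $\Phi=\sum_h\exp(-S(h,\mu)/4)$, where $S$ is computed on its training rounds. The normalized summands are exactly the algorithm's weights.

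Given a training arm, put $e_h=(h_t(a_t)-\mu_t(a_t))^2\le4$. By sub-Gaussianity, the summand for $h$ is multiplied in expectation by at most $e^{-e_h/8}\le1-e_h/16$. Jensen's inequality and convexity of the square show that the expected increment of $\ln\Phi$ is at most $-(\hat\mu_t(a_t)-\mu_t(a_t))^2/16$.

Initially $\ln\Phi\le\beta$. At the end, (8) gives $\mathbb E\ln\Phi\ge-\mathbb ES(h^*,\mu)/4\ge-5\beta/4$. The expected total squared error on training rounds is thus at most $36\beta$.

**Number of phases.** In this unstopped run, condition on the earlier coins and training rounds. They determine the forecast and the auditor's counter, and they are independent of the marks. The next arm consequently has the same conditional law under either coin outcome. So the expected total squared error on audit rounds is also at most $36\beta$.

With probability at least $3/4$, that error is at most $144\beta$. Lemma 1 holds for all challengers and starting rounds except with probability $2T|\mathcal H|e^{-\beta}\le T^{-3}$. On both events, every test statistic is at most $224\beta$.

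A phase therefore outlasts its initial segment with conditional probability at least $1/2$. The expected number of phases beginning in any segment is at most $2$, and their expected total is at most $2M_j$.

**Regret.** Take as cells the audit rounds within each segment. Conditional on everything except the auditor's bits, the audit rounds and forecasts of an unstopped phase are fixed. Lemma 2 therefore applies.

If a cell accumulates error above $B$, then (8) and Lemma 1 give

$$S(\hat\mu,h^*)>320\beta-7.5\beta-8\beta>300\beta,$$

and the phase ends. Thus each phase is quiet before its last audit round. The expected number of nonempty intersections of phases and segments is at most $3M_j$. Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E\sum_{t\text{ audit}}(\gamma_t(a_t)+u_t)=\tilde O\big(\sqrt{\omega M_jN_j}\big).$$

In a training round, let $i(t)$ be the auditor's next index. The expected predicted gap is at most $L\sqrt{\omega/i(t)}$, so the expected regret is at most $2(u_t+L\sqrt{\omega/i(t)})$. This quantity is determined before the coin is flipped. Its expected sum over training rounds therefore equals its expected sum over audit rounds. That sum is again $\tilde O(\sqrt{\omega M_jN_j})$, because $\sum_{i\le n}i^{-1/2}\le2\sqrt n$ in each phase.

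Summing over levels and applying (7) proves the upper bound.

**Lower bound.** We use the averaging proof of [14, Theorem 24.1]. For arms $\{\pm1\}^d$, standard Gaussian noise, and a uniform parameter in $\{\pm n^{-1/2}\}^d$, it gives expected regret $\Omega(d\sqrt n)$ over $n$ rounds.

Divide the arms by $\sqrt d$ and multiply the parameter by $\sqrt d$. Both then lie in the unit ball when $n\ge d^2$. Concatenate $1+\lfloor P\rfloor$ independent instances of length $n=\lfloor T/(1+\lfloor P\rfloor)\rfloor$, keeping the last parameter in any remaining rounds. Then $P_0\le P$, and the expected regret is $\Omega(d\sqrt{(1+P)T})$. ∎

### 5.6 Proofs of Theorems 3 and 4

Both lower bounds use the following episode of $n$ rounds. There are disjoint context sets $X_1,\dots,X_M$, each of probability $p$. Rewards are Bernoulli.

Under the *null*, the mean vector on these sets is $(\frac12,\frac14,\dots,\frac14)$. An *alternative* $z=(i,a)$, with $a\ne1$, modifies only arm $a$ on $X_i$, possibly at random. Let $N_z$ count the plays of $a$ on $X_i$. An *opportunity* is a round in $X_i$ whose modified mean is at least $3/4$. The episode uses the null with probability $1/2$ and a uniform alternative otherwise.

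**Lemma 4.** *Let $b\ge1$ be an integer with $np\ge64bMK$. Suppose that, for every $z$:*

1. *the event $N_z\ge b$ has the same probability under $z$ as under the null;*
2. *under $z$, opportunities are pairwise independent events, each of probability at least $p/4$.*

*Then the episode has expected regret at least $bM(K-1)/32$.*

*Proof.* Put $M'=M(K-1)$. If $\mathbb E_{\rm null}\sum_zN_z\ge bM'/4$, the regret under the null is at least $bM'/16$.

Otherwise, Markov's inequality and the first assumption show that $N_z<b$ with probability at least $3/4$ under a uniform alternative. The number of opportunities has mean at least $16bMK$ and variance at most its mean. By Chebyshev's inequality, it is at least $8bMK$ with probability at least $3/4$. With probability at least $1/2$, the learner therefore misses $7bMK$ opportunities, each costing at least $1/4$.

Weighting either case by $1/2$ proves the lemma. ∎

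We concatenate $H$ independent episodes of length $n=\lfloor T/H\rfloor$, keeping the last function in any remaining rounds. Earlier episodes act only as internal randomness for the learner, so the lower bounds add. Some fixed realization of the resulting sequence has at least the average regret.

**Proof of Theorem 3.** Set

$$H=b\lfloor\chi_0P\rfloor,\qquad M=\Big\lfloor\tfrac1{16}\sqrt{T/(bKH)}\Big\rfloor\ge4b\chi_0.$$

A context is a pair $(c,y)$ with independent coordinates. The index $c$ equals $0$ with probability $1/(2\chi_0)$ and is otherwise uniform on $[M]$. Thus each $X_i=\{c=i\}$, $i\ge1$, has probability $p\in[1/(2M),1/M]$. The tag $y$ is uniform on a field of size $Q$, a power of two in $[T^4,2T^4]$. Fix a subset $Y$ of this field with $|Y|=Q/4$.

A function in $\mathcal F$ is specified by a list $J\in[M]^b$ and, optionally, a triple $(i,a,\varphi)$. Here $i$ occurs in $J$, $a\ne1$, and $\varphi$ is a polynomial of degree at most $b$. Fix an injective code $\sigma$ with values in $(0,T^{-3}]$. The means are as follows.

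- On $X_0=\{c=0\}$, every arm has mean $\frac12+\sigma(J)$.
- If a triple is present, then on $X_i$ arm $a$ has mean $\mathbf1\{\varphi(y)\in Y\}$, and arm $1$ has mean $\frac12+\sigma(a,\varphi)$.
- All other means take their null values.

Counting gives $\ln|\mathcal F|=O(b\ln T)$. Because of the codes, two functions either agree on all of a set $X_i$ or differ everywhere on it.

For $\rho<p$, the set in (1) is therefore empty. For $p\le\rho<1/(2\chi_0)$, functions within distance $\rho$ share the list $J$, so that set has probability at most $bp\le\chi_0\rho$. For larger $\rho$, its probability is at most $1\le2\chi_0\rho$. Hence $\chi\le2\chi_0$.

For every episode, draw a uniform triple $(i,a,\varphi)$, with $i\in[M]$, and a fair coin deciding whether the triple is present. In each consecutive group of $b$ episodes, let $J$ list their indices $i$. Changes of $J$ contribute at most $P/2$ fractional changes. Episode boundaries contribute at most $2pH\le P/2$.

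To bound the regret, delete the codes and condition on a realization of distinct tags. Deleting the codes changes the law of the interaction by at most $T^{-2}$ in total variation, and each mean by at most $T^{-3}$. Tags collide with probability at most $T^{-2}$. After averaging over tags, these two steps change the expected regret by $O(1/T)$.

The episodes are now independent. Values of $\varphi$ at distinct tags are $(b+1)$-wise independent and uniform. The first $b-1$ observations of the modified arm therefore have exactly their null law, even when chosen adaptively. This gives the first assumption of Lemma 4, and pairwise independence gives the second.

Finally, $np\ge T/(4HM)\ge64bMK$. The regret is at least

$$HbM(K-1)/32-O(1/T)=\Omega\big(b\sqrt{K\chi_0PT}\big).\qquad∎$$

**Proof of Theorem 4.** Theorem 1 and $\chi\le4\mathfrak s$ give the first upper bound.

For the second, use the main theorem of [4]. It applies to a finite policy class $\Pi$, rewards in $[0,1]$, and independent rounds whose context–reward laws have total variation $V$. It gives dynamic regret

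$$\tilde O\big(\sqrt{KT\ln|\Pi|}+(KV\ln|\Pi|)^{1/3}T^{2/3}\big)$$

with high probability, and hence in expectation. Take the greedy policies of $\mathcal F$, and draw the arms' rewards independently given the context. Then $V\le2P$, which gives the required bound. The minimax upper bound uses the better of the two algorithms.

For the lower bound, take a largest star. Its center has the same value on at least $\mathfrak s/2$ of its points. Every function takes at most two values, so each of these points is separated from the others by a set in $\mathcal S$. A nonempty proper set and its complement also provide two points with this property. There are thus $m\ge\max\{2,\mathfrak s/2\}$ such points, and $m-1\ge\mathfrak s/4$. Set

$$M=\min\Big\{m-1,\Big\lfloor\Big(\frac T{256KP}\Big)^{1/3}\Big\rfloor\Big\},\qquad H=\Big\lfloor\frac1{16}\sqrt{\frac{PT}{MK}}\Big\rfloor,\qquad p=\frac P{2H}.$$

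The assumptions give $M\ge1$, $1\le H\le T$, and $Mp\le16\sqrt{M^3KP/T}\le1$. Put mass $p$ on each of $M$ of the points, and put the remaining mass on one further point.

The null is the constant function $(\frac12,\frac14,\dots,\frac14)$. On the support, alternative $(i,a)$ raises arm $a$ to $3/4$ at the $i$-th point only. The separating sets show that $\mathcal F$ contains such functions. The fractional number of changes is at most $2pH=P$.

An alternative is indistinguishable from the null until its modified arm is played on its point. Also $np\ge PT/(4H^2)\ge64MK$. Lemma 4 applies with $b=1$, so the regret is at least

$$HM(K-1)/32=\Omega(\sqrt{MKPT})=\Omega(\Psi).\qquad∎$$
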